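\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Near-Optimal Query Complexity for Zeroth-Order Subspace Newton Methods with Arbitrary Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only function values are available, curvature information is expensive. The zeroth-order randomized subspace Newton (ZO-RSN) method measures it on $m$-dimensional sketches of $\R^n$, and is known to reach accuracy $\varepsilon$ with $O(\hat\kappa m^2\rho^{-1}\log(1/\varepsilon))$ queries. Here $\hat\kappa$ is a relative condition number and $\rho\le m/n$ measures the quality of the sketch distribution. Under the same assumptions, and for every sketch distribution, we reduce this to
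\[
\widetilde O\big(nm+\sqrt{nm/\rho}\big)+O\big(\hat\kappa\sqrt{nm/\rho}\,\log(1/\varepsilon)\big).
\]
The main step is to approximate any $N$ sketched Hessians simultaneously with $\widetilde O(nm+\sqrt{nmN})$ queries, where direct evaluation takes order $m^2N$. We also prove that $\Omega(\min\{n^2,\,nm+\sqrt{nm/\rho}\})$ queries are necessary in the worst case, even for randomized algorithms on quadratics. For bounded $\hat\kappa$, this determines the query complexity of the problem class up to logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} Zeroth-order optimization, sketching, Newton-type methods, preconditioning, query complexity.

\section{Introduction}

In simulation-based design, model tuning and black-box testing of neural networks, the objective can be evaluated but not differentiated, and evaluations dominate the cost. Random directional differences minimize a smooth strongly convex function of $n$ variables with $O(n\sqrt{\kappa}\log(1/\varepsilon))$ queries, where $\kappa$ is its condition number \cite{NS}. Sharper bounds are available when the Hessian eigenvalues decay \cite{Ye,Yue}, but they still depend polynomially on eigenvalue ratios. Measuring the entire Hessian avoids this at a price of order $n^2$ queries.

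Berglund, Khirirat and Wang \cite{BKW} proposed an intermediate approach. Their ZO-RSN method implements the randomized subspace Newton method \cite{RSN} by finite differences. Their main theorem covers any distribution of $m$-dimensional sketches. It gives $O(\hat\kappa\rho^{-1}\log(1/\varepsilon))$ iterations of order $m^2$ queries each, where $\rho$ is the smallest eigenvalue of an expected projection.

Work on linear systems suggests two ways to lower this cost. Momentum reduces the number of iterations by an amount that depends on the distribution \cite{Tu,GHRS}, but each iteration still needs a new sketched Hessian. Alternatively, sketched Hessians can be stored and reused. Derezi\'nski \emph{et al.}\ \cite{DNRY} combine the two ideas, and show that $\widetilde O(n/m)$ stored blocks suffice for uniform sampling after a randomized Hadamard transform. For a general distribution, the number of samples needed can be of order $1/\rho$, and evaluating them directly again costs $m^2/\rho$ queries. In the other direction, Dorn \emph{et al.}\ \cite{Dorn} recently proved that quadratic minimization requires $\Omega(n\min\{n,\sqrt\kappa\})$ exact function values.

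This paper determines the optimal dependence on $n$, $m$ and $\rho$ up to logarithms. We show that the sampled sketched Hessians can be estimated jointly with $\widetilde O(nm+\sqrt{nm/\rho})$ queries, which may be fewer than one query per sketch. The estimates define a preconditioner for a standard accelerated method. We then prove a matching lower bound. Its term $nm$ does not follow directly from \cite{Dorn}, because a single query to a block-separable function involves all of its blocks.

Several ingredients are borrowed. Sums of subspace inverses are classical additive Schwarz preconditioners \cite{Xu}. Our accelerated iteration follows \cite{NS,LS}, with the trace variance bound used in \cite{Yue}. Estimating many quadratic forms with common random vectors goes back at least to \cite{SS}. Repeatedly halving a ridge term is a device from \cite{KLMMS,JLM}, and drawing fewer samples at costly scales is the principle of multilevel Monte Carlo \cite{Giles}. The lower bound uses ill-conditioned random matrices as in \cite{BHSW,Dorn}, and conditions on affine slices as in \cite{Dorn}.

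\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_M^2=x^TMx$ and $\langle A,B\rangle=\tr(A^TB)$. The gradient and Hessian of $f$ are $g(x)$ and $H(x)$, and $\Delta_yf(x)=f(x+y)-f(x)$. Logarithms are natural unless a base is given. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides logarithmic factors.

\section{Problem Formulation}\label{sec:problem}

Our task is
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\quad f(x),
\end{equation}
where $f$ is twice differentiable, $\mu I\preceq H(x)\preceq L_1I$ with $\mu>0$, and $\|H(x)-H(y)\|\le L_2\|x-y\|$. We are given a point $x_0$ and a bound $\Gamma\ge f(x_0)-f^*$, where $f^*=\min f$. A query returns one exact value of $f$, and complexity means the number of queries. We keep the following assumption of \cite{BKW}.

\begin{assumption}\label{asm}
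There are $\hat L\ge\hat\mu>0$ such that, for all $x,y\in\R^n$,
\[
\frac{\hat\mu}{2}\|x-y\|_{H(y)}^2\le f(x)-f(y)-g(y)^T(x-y)\le\frac{\hat L}{2}\|x-y\|_{H(y)}^2 .
\]
\end{assumption}

Set $\kappa=L_1/\mu$, $\hat\kappa=\hat L/\hat\mu$ and $H_0=H(x_0)$. Quadratics have $\hat\kappa=1$, however large $\kappa$ is. Since the assumption is global, it is enough to measure curvature at one point.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{asm}, $H(x)\preceq\hat\kappa H(y)$ for all $x,y\in\R^n$.
\end{proposition}

All proofs are in the appendices.

\subsection{ZO-RSN Methods}

Let $\mathcal D$ be a distribution of matrices $S\in\R^{n\times m}$ with $S^TS=I$. ZO-RSN repeatedly draws $S\sim\mathcal D$ and moves along a finite-difference approximation of $-S(S^TH(x)S)^{-1}S^Tg(x)$. Define
\[
G(x)=\E_{S\sim\mathcal D}\big[S(S^TH(x)S)^{-1}S^T\big],\qquad
\rho(x)=\lambda_{\min}\big(H(x)^{1/2}G(x)H(x)^{1/2}\big).
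\]
The last matrix is an average of orthogonal projections of rank $m$, so $\rho(x)\le m/n$. If $\rho(x)\ge\rho>0$ for all $x$, then \cite[Theorem~1]{BKW} gives $\E[f(x_k)-f^*]\le\varepsilon$ after
\begin{equation}\label{eq:old}
O\Big(\hat\kappa\,\frac{m^2}{\rho}\,\log\frac{2\Gamma}{\varepsilon}\Big)
\end{equation}
queries. We will need only $\rho(x_0)\ge\rho$. The algorithm can sample from $\mathcal D$ and knows the bounds $\mu,L_1,L_2,\hat\kappa,\rho$ and $\Gamma$.

\section{Preconditioned Zeroth-order RSN Methods}

Our method has two stages. The first builds a substitute $\hat G$ for $G(x_0)$. The second searches along random directions with covariance $\hat G$. Both rely on the same accelerated iteration.

\subsection{Accelerated Search}

Let $1\le d,p\le n$. Let $F:\R^d\to\R$ have minimizer $u^*$ and minimum $F^*$. Suppose that, for some $\nu>0$ and a fixed matrix $Q$,
\begin{equation}\label{eq:F}
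\nu I\preceq\nabla^2F(u)\preceq Q\ \ \text{for all }u,\qquad \|Q\|\le\beta,\qquad \tr Q\le p\beta .
\end{equation}
Put $\theta=\sqrt{\nu p/(8n\beta)}$ and $u_0=v_0=0$. At iteration $k$, draw independent uniform vectors $\xi_{1,k},\dots,\xi_{p,k}\in\{\pm1\}^d$ and set
\begin{equation}\label{eq:acc}
\begin{aligned}
y_k&=\frac{u_k+\theta v_k}{1+\theta},&
\tilde g_k&=\frac1p\sum_{i=1}^p\partial_{i,k}\,\xi_{i,k},\\
u_{k+1}&=y_k-\frac{\tilde g_k}{4\beta},\qquad&
v_{k+1}&=(1-\theta)v_k+\theta y_k-\frac\theta\nu\tilde g_k .
\end{aligned}
\end{equation}
Here $\partial_{i,k}$ is an estimate of $\xi_{i,k}^T\nabla F(y_k)$.

\begin{lemma}\label{lem:acc}
Let $\Phi_k=F(u_k)-F^*+\frac\nu2\|v_k-u^*\|^2$, $a_k=(\E\Phi_k)^{1/2}$ and $\zeta_k=\max_i|\partial_{i,k}-\xi_{i,k}^T\nabla F(y_k)|$. Then $a_0^2\le2(F(0)-F^*)$ and
\[
a_{k+1}\le\Big(1-\frac\theta2\Big)a_k+\frac{\theta n}{\sqrt{\nu p}}\,(\E\zeta_k^2)^{1/2}.
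\]
\end{lemma}

\subsection{Joint Estimation of Sketched Hessians}

Fix $S_1,\dots,S_N\in\R^{n\times m}$ with orthonormal columns, and $\delta\in(0,1)$. Define
\begin{equation}\label{eq:par}
\ell=1+\lceil\log_2\kappa\rceil,\qquad
\gamma=\frac{\delta}{6400\,\ell n^2N^3},\qquad
t=\log\frac4\gamma ,
\end{equation}
and choose $\alpha_0>0$ with $\alpha_0L_2\le\gamma^2\mu$. For unit vectors $a,b$,
\[
\alpha_0^{-2}\Delta_{\alpha_0a}\Delta_{\alpha_0b}f(x_0)=\int_0^1\!\!\int_0^1a^TH(x_0+\alpha_0sa+\alpha_0s'b)\,b\;ds\,ds'.
\]
By rescaling, for any $a,b\in\R^n$, three queries besides $f(x_0)$ give a number $\tilde h(a,b)$ with
\begin{equation}\label{eq:fd}
|\tilde h(a,b)-a^TH_0b|\le\alpha_0L_2\|a\|\|b\| .
\end{equation}

Call $B_j\in\R^{m\times m}$ \emph{$c$-accurate for $A$} if $S_j^TAS_j\preceq B_j\preceq c\,S_j^TAS_j$. Algorithm~\ref{alg:refine} takes estimates $B_j$, $j\in J$, that are $8$-accurate for $A=H_0+\lambda I$, and makes at least half of them $4$-accurate. In it, $C_0$ is a sufficiently large absolute constant.

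\begin{algorithm}[ht]
\caption{$\textsc{Refine}(\lambda,J)$}\label{alg:refine}
\begin{algorithmic}[1]
\State Factor $\sum_{j\in J}S_jB_j^{-1}S_j^T=RR^T$ with $R\in\R^{n\times d}$ of rank $d$
\State $U_j\gets R^\dagger S_jB_j^{-1/2}$ for $j\in J$, and write $M=R^T(H_0+\lambda I)R$ \Comment{$M$ is never formed}
\State $J'\gets$ the $\lceil|J|/2\rceil$ indices in $J$ with the smallest $\|U_j\|_F$
\For{each integer power of two $\sigma\in[1/16,\,16m|J|)$}
  \State $r_\sigma\gets\lceil C_0t^2(\min\{m,\sigma n/|J|\}+t)\rceil$
  \For{$i=1,\dots,r_\sigma$}
    \State Draw a fresh $z\sim\mathcal N(0,I_d)$ and let $F(u)=\frac12u^T(I+M/\sigma)u-z^Tu$
    \State Run $k=\lceil4t/\theta\rceil$ steps of \eqref{eq:acc} with $\nu=p=1$ and $\beta=n+m|J|/\sigma$,
    \Statex \hspace{4.5em}replacing $(R\xi)^TH_0(Ry)$ by $\tilde h(R\xi,Ry)$ in $\xi^T\nabla F(y)$
    \State $w_{\sigma,i}\gets\sqrt\sigma\,(z-u_k)$
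  \EndFor
\EndFor
\State $\hat M\gets\sum_\sigma r_\sigma^{-1}\sum_iw_{\sigma,i}w_{\sigma,i}^T$
\State $B_j\gets B_j^{1/2}(U_j^T\hat MU_j+I/8)B_j^{1/2}$ for $j\in J'$
\State \Return $J\setminus J'$
\end{algorithmic}
\end{algorithm}

The vectors $w_{\sigma,i}$ sample the part of $M$ with eigenvalues near $\sigma$. Each costs about $n+\sqrt{nm|J|/\sigma}$ queries, so small scales are expensive. However, a sketch in $J'$ sees only about $\min\{m,\sigma n/|J|\}$ effective dimensions at scale $\sigma$, so small scales need few samples. The product of these two quantities is at most $2nm$ at every scale. The remaining sketches are handled by later calls, in coordinates built from those sketches alone.

\begin{lemma}\label{lem:refine}
Let $\lambda\ge0$. Algorithm~\ref{alg:refine} makes $O(t^5nm+t^4\sqrt{nm|J|})$ queries. Suppose every $B_j$, $j\in J$, is $8$-accurate for $H_0+\lambda I$. Then, with probability at least $1-\delta/(2\ell N)$, every updated $B_j$ is $4$-accurate for $H_0+\lambda I$.
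\end{lemma}

Algorithm~\ref{alg:main} starts from a shift so large that the sketched Hessians are known within a factor of two, and then lowers the shift to zero.

\begin{algorithm}[ht]
\caption{Preconditioned ZO-RSN, with parameters $N,k,\alpha$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \emph{First stage}
\State Draw $S_1,\dots,S_N\sim\mathcal D$ independently
\State $\lambda_i\gets2^{\ell-1-i}\mu$ for $0\le i<\ell$, \ $\lambda_\ell\gets0$, \ and $B_j\gets2\lambda_0I$ for all $j$
\For{$i=1,\dots,\ell$}
  \State $J\gets\{1,\dots,N\}$
  \While{$J\ne\emptyset$}
    \State $J\gets\textsc{Refine}(\lambda_i,J)$
  \EndWhile
\EndFor
\State $\hat G\gets N^{-1}\sum_{j=1}^NS_jB_j^{-1}S_j^T$
\Statex \emph{Second stage}
\State Let $F(u)=f(x_0+\hat G^{1/2}u)$
\State Run $k$ steps of \eqref{eq:acc} with $p=m$, $\nu=\rho/(8\hat\kappa)$, $\beta=\hat\kappa$, estimating $\xi^T\nabla F(y)$ by $\Delta_{\alpha\xi}F(y)/\alpha$
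\State \Return $\hat x=x_0+\hat G^{1/2}u_k$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:all}
For any fixed $S_1,\dots,S_N$, the first stage makes $O\big(\ell(t^6nm+t^4\sqrt{nmN})\big)$ queries. With probability at least $1-\delta/2$, it ends with
\[
S_j^TH_0S_j\preceq B_j\preceq4\,S_j^TH_0S_j\qquad\text{for all }j=1,\dots,N .
\]
\end{lemma}

\section{Theoretical results}

Our main result replaces the bound \eqref{eq:old}.

\begin{theorem}\label{thm:upper}
Consider Problem~\eqref{eq:problem} under Assumption~\ref{asm}. Let $\mathcal D$ be any distribution of $n\times m$ matrices with orthonormal columns, and let $0<\rho\le\rho(x_0)$. Given $\varepsilon\in(0,\Gamma]$ and $\delta\in(0,1)$, run Algorithm~\ref{alg:main} with
\[
N=\Big\lceil\frac8\rho\log\frac{2n}\delta\Big\rceil,\qquad
k=\Big\lceil8\hat\kappa\sqrt{\frac n{m\rho}}\log\frac{8\Gamma}\varepsilon\Big\rceil,\qquad
0<\alpha\le\frac1{n^2}\sqrt{\frac{m\rho\varepsilon}{32\hat\kappa^3}} .
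\]
With probability at least $1-\delta$ over the first stage, $\E[f(\hat x)-f^*]\le\varepsilon$, where the expectation is over the second stage. On every run, the number of queries is
\begin{equation}\label{eq:new}
O\left(\Big(nm+\sqrt{\frac{nm}\rho}\Big)\,\ell\,\log^6\frac{2n\ell}{\rho\delta}
\;+\;\hat\kappa\sqrt{\frac{nm}\rho}\,\log\frac{8\Gamma}\varepsilon\right),
\qquad \ell=1+\lceil\log_2\kappa\rceil .
\end{equation}
\end{theorem}

Neither $nm$ nor $\sqrt{nm/\rho}$ can be removed. Let $\mathcal D_{n,m}$ be uniform on $\lceil n/m\rceil$ coordinate sketches: the first $\lfloor n/m\rfloor$ consecutive groups of $m$ coordinates and, if $m$ does not divide $n$, the last $m$ coordinates. We allow any Borel measurable algorithm, with adaptive queries, randomization and unlimited computation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $1\le m\le n$, $0<\rho\le1/\lceil n/m\rceil$, $L_1/\mu\ge Cn^2$ and $\Gamma/\varepsilon\ge Cn^2$. Consider the quadratics with $\mu I\preceq H\preceq L_1I$, $f(x_0)-f^*\le\Gamma$, and $\rho(x)\ge\rho$ under $\mathcal D_{n,m}$. If an algorithm makes at most $T$ queries and achieves $\E[f(\hat x)-f^*]\le\varepsilon$ on each of them, then
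\[
T\ge C^{-1}\min\big\{n^2,\ nm+\sqrt{nm/\rho}\big\}.
\]
\end{theorem}

The part $\min\{n^2,\sqrt{nm/\rho}\}$ of this bound is essentially \cite[Corollary~2.4]{Dorn}. The new part is $nm$, and our proof gives both at once. Since $\rho\le m/n$ always holds, the theorem covers every possible $\rho$ up to a factor of two.

\begin{corollary}\label{cor}
Let $\hat\kappa=O(1)$ and $0<\rho\le1/\lceil n/m\rceil$. Let $\kappa$ and $\Gamma/\varepsilon$ be at least $Cn^2$ and at most polynomial in $n$. In the worst case over $\mathcal D$ and $f$ with $\inf_x\rho(x)\ge\rho$, the number of queries needed for $\E[f(\hat x)-f^*]\le\varepsilon$ is
\[
\widetilde\Theta\big(\min\{n^2,\ nm+\sqrt{nm/\rho}\}\big).
\]
\end{corollary}

To compare with earlier bounds, put $K=m/(n\rho)\ge1$. The coefficient of $\log(1/\varepsilon)$ is $\hat\kappa nmK$ in \eqref{eq:old} and $\hat\kappa n\sqrt K$ in \eqref{eq:new}, a gain of $m\sqrt K$. A gain of $m$ remains even for the ideal eigenvector sketches of \cite[Corollary~4.1]{BKW}, for which $K=1$.

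Table~\ref{tab} lists total costs on quadratics. Accelerated sketch-and-project takes $\widetilde O(\sqrt{\nu_{\mathcal D}/\rho})$ iterations, for a parameter $\nu_{\mathcal D}\in[n/m,1/\rho]$ \cite{Tu,GHRS}. Even in the best case $\nu_{\mathcal D}=n/m$, Theorem~\ref{thm:upper} improves on the resulting query bound by a factor of order $\min\{m,\sqrt K\}$, up to logarithms. When $\widetilde O(n/m)$ stored sketches suffice, as for a fixed partition or in \cite{DNRY}, direct evaluation already costs only $\widetilde O(nm)$. Lemma~\ref{lem:all} removes the need for such structure.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}\hline
Method & Query bound\\\hline
ZO-RSN \cite{BKW} & $nmK$\\
Accelerated sketch-and-project \cite{Tu,GHRS} & between $nm\sqrt K$ and $nmK$\\
Evaluating and storing $\widetilde O(1/\rho)$ sketched Hessians & $nmK$\\
Evaluating the full Hessian & $n^2$\\\hline
Theorem~\ref{thm:upper} & $n(m+\sqrt K)$\\
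Lower bound, Theorem~\ref{thm:lower} & $n\min\{n,\,m+\sqrt K\}$\\\hline
\end{tabular}
\caption{Quadratic objectives and general sketch distributions, with $K=m/(n\rho)$ and logarithms omitted. Each directly evaluated sketched Hessian is charged $m^2$ queries.}\label{tab}
\end{table}

For an example, let $\mathcal D$ be uniform on $N_0$ sketches. Suppose $H^{-1}=\sum_{i=1}^nb_ib_i^T$, where the unknown vectors $b_i$ lie in the ranges of $n$ distinct, unknown members of this list. The vectors $H^{1/2}b_i$ are orthonormal, so $\rho(x)\ge1/N_0$ regardless of $\kappa$. For $m=\sqrt n$ and $N_0=n^{3/2}$, the ZO-RSN bound is $n^{5/2}$, and none of the earlier bounds in Table~\ref{tab} is below $n^2$. Theorem~\ref{thm:upper} gives $\widetilde O(n^{3/2})$.

If the logarithms in \eqref{eq:new} outweigh the gain, one can take $B_j$ to be $3/2$ times the entrywise estimate \eqref{eq:fd} of $S_j^TH_0S_j$. This is $2$-accurate because $m\alpha_0L_2\le\mu/3$. The first stage therefore never has to cost more than $O(m^2\rho^{-1}\log(2n/\delta))$ queries.

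\section{Conclusions}

Sketched Hessians can be estimated jointly at a much lower cost than one at a time. This improves the ZO-RSN query bound for general sketch distributions, and the resulting worst-case dependence on $n$, $m$ and $\rho$ is optimal up to logarithms. We do not claim optimality in $\hat\kappa$ or in the logarithmic factors. The results concern exact function values and count only queries. Our method factors dense $n\times n$ matrices, which ZO-RSN avoids, its constants are large, and we have not tested it numerically.

\appendix

\section{Proof of Proposition \ref{prop:stable}}

Fix $v\in\R^n$. Use Assumption~\ref{asm} to bound $f(sv)$ from below by the expansion at $x$, and from above by the expansion at $y$. Dividing by $s^2$ and letting $s\to\infty$ gives $\hat\mu\|v\|_{H(x)}^2\le\hat L\|v\|_{H(y)}^2$. \qed

\section{Proof of Lemma \ref{lem:acc}}

The bound on $a_0$ follows from strong convexity. Condition on the past, drop the index $k$, and write $g=\nabla F(y)$. Let $\bar u,\bar v,\bar\Phi$ be the next iterates and potential when $\tilde g$ is replaced by $\bar g=p^{-1}\sum_i(\xi_i^Tg)\xi_i$.

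A uniform sign vector satisfies $\E(\xi^Ta)^4\le3\|a\|^4$ for every $a$. Diagonalizing $Q$ and using Cauchy--Schwarz gives $\E[(\xi^Tg)^2\xi^TQ\xi]\le3\|g\|^2\tr Q$. Hence
\[
\E\bar g=g,\qquad
\E\|\bar g\|^2\le\Big(1+\frac dp\Big)\|g\|^2\le\frac{2n}p\|g\|^2,\qquad
\E\|\bar g\|_Q^2\le\Big(\beta+\frac{3\tr Q}{p}\Big)\|g\|^2\le4\beta\|g\|^2 .
\]
Put $w=(1-\theta)v+\theta y$. By \eqref{eq:F} and the choice of $\theta$,
\[
\E F(\bar u)\le F(y)-\frac{\|g\|^2}{8\beta},\qquad
\frac\nu2\E\|\bar v-u^*\|^2\le\frac\nu2\|w-u^*\|^2-\theta g^T(w-u^*)+\frac{\|g\|^2}{8\beta}.
\]
Convexity gives $\|w-u^*\|^2\le(1-\theta)\|v-u^*\|^2+\theta\|y-u^*\|^2$. Since $\theta(v-y)=y-u$,
\begin{align*}
-\theta g^T(w-u^*)&=\theta g^T(u^*-y)+(1-\theta)g^T(u-y)\\
&\le\theta\Big(F^*-F(y)-\frac\nu2\|y-u^*\|^2\Big)+(1-\theta)(F(u)-F(y)).
\end{align*}
Adding these bounds yields $\E\bar\Phi\le(1-\theta)\Phi_k$.

Now let $e=\tilde g-\bar g$, so that $\|e\|\le\sqrt n\,\zeta_k$. The function $\sqrt{F-F^*}$ is $\sqrt{\beta/2}$-Lipschitz, because $\|\nabla F\|^2\le2\beta(F-F^*)$. Also, $\sqrt\Phi$ is the Euclidean norm of the pair $(\sqrt{F(u)-F^*},\sqrt{\nu/2}\,\|v-u^*\|)$. Therefore
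\[
\sqrt{\Phi_{k+1}}-\sqrt{\bar\Phi}\le\Big(\frac1{32\beta}+\frac{\theta^2}{2\nu}\Big)^{1/2}\|e\|
\le\sqrt{\frac n{8\beta}}\,\zeta_k=\frac{\theta n}{\sqrt{\nu p}}\,\zeta_k .
\]
Minkowski's inequality and $\sqrt{1-\theta}\le1-\theta/2$ finish the proof. \qed

\section{Proof of Lemma \ref{lem:refine}}

We use the following consequence of \cite[Corollary~2]{KL}.

\begin{lemma}[\cite{KL}]\label{lem:KL}
Let $\hat\Sigma=r^{-1}\sum_{i=1}^rX_iX_i^T$, where the $X_i\sim\mathcal N(0,\Sigma)$ are independent and $\|\Sigma\|\le1$. Let $t\ge1$ and $s=(\tr\Sigma+t)/r$. With probability at least $1-e^{-t}$, we have $\|\hat\Sigma-\Sigma\|\le C_1(\sqrt s+s)$, where $C_1$ is an absolute constant.
\end{lemma}

Sums over $\sigma$ run over the scales of Algorithm~\ref{alg:refine}. There are at most $\log_2(512mN)\le2t$ scales. The largest is at least $8m|J|$, and their sum is at most $32mN$.

\paragraph{Query count.}
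Each $w_{\sigma,i}$ costs $O(t/\theta)=O\big(t(n+\sqrt{nm|J|/\sigma})\big)$ queries. A minimum is at most the geometric mean, so
\[
\min\{m,\sigma n/|J|\}\cdot\sqrt{nm|J|/\sigma}\le nm .
\]
Since also $\sum_\sigma\sigma^{-1/2}=O(1)$, the total is
\[
O(t^3)\sum_\sigma\Big(nm+tn+t\sqrt{nm|J|/\sigma}\Big)=O\big(t^5nm+t^4\sqrt{nm|J|}\big).
\]
This count does not require the $B_j$ to be accurate, and the update always keeps them positive definite.

\paragraph{Change of coordinates.}
For $j\in J$, the range of $S_j$ lies in that of $R$, so $RU_j=S_jB_j^{-1/2}$. Moreover, $\sum_{j\in J}U_jU_j^T=I_d$, and in particular $\|U_j\|\le1$. By $8$-accuracy,
\begin{equation}\label{eq:Mj}
M_j:=U_j^TMU_j=B_j^{-1/2}S_j^T(H_0+\lambda I)S_jB_j^{-1/2}
\quad\text{satisfies}\quad I/8\preceq M_j\preceq I .
\end{equation}
Thus $\|M\|\le\tr M=\sum_{j\in J}\tr M_j\le m|J|$. From $B_j\succeq\mu I$ we get $\|R\|^2\le N/\mu$. Finally, $\sum_{j\in J}\|U_j\|_F^2=d\le n$, and for each $j\in J'$ at least $|J|/2$ of these terms are at least $\|U_j\|_F^2$. Hence
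\begin{equation}\label{eq:light}
\|U_j\|_F^2\le2n/|J|\qquad(j\in J').
\end{equation}

\paragraph{Decomposition into scales.}
For $x\ge0$, define
\begin{equation}\label{eq:phis}
\phi_\sigma(x)=\frac{\sigma x^2}{(x+\sigma)^2}\le\min\Big\{\frac x4,\ \sigma,\ \frac{x^2}\sigma\Big\},
\qquad \phi=\sum_\sigma\phi_\sigma .
\end{equation}
For $x>0$, the function $s\mapsto\phi_{2^s}(x)/x$ on $\R$ is unimodal, with maximum $1/4$ and integral $1/\log2$. Its superlevel sets are intervals, and the number of integers in an interval differs from its length by at most one. Its sum over $s\in\mathbb Z$ is therefore within $1/4$ of $1/\log2$, and so lies in $[9/8,2]$.

By \eqref{eq:phis}, the powers of two below $1/16$ contribute at most $1/16$ to $\sum_{s\in\mathbb Z}\phi_{2^s}(x)$. Those above the largest scale contribute at most $x^2/(8m|J|)$. Thus $x-1/16\le\phi(x)\le2x$ on $[0,m|J|]$, and
\begin{equation}\label{eq:bias}
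M_j-I/16\preceq U_j^T\phi(M)U_j\preceq2M_j .
\end{equation}

\paragraph{Sampling error.}
The inner problem has the minimizer $u^*=(I+M/\sigma)^{-1}z$. Let
\[
\bar w_{\sigma,i}=\sqrt\sigma\,(z-u^*)=\sqrt\sigma\,M(M+\sigma I)^{-1}z\sim\mathcal N(0,\phi_\sigma(M)),
\]
and define $\bar M$ like $\hat M$, with $\bar w$ in place of $w$. For $j\in J'$, the vectors $U_j^T\bar w_{\sigma,i}$, $i\le r_\sigma$, are independent with covariance $\Sigma=U_j^T\phi_\sigma(M)U_j$. By \eqref{eq:Mj}, \eqref{eq:light} and \eqref{eq:phis},
\[
\|\Sigma\|\le1/4,\qquad\tr\Sigma\le\min\{m,\ 2\sigma n/|J|\}.
\]
So Lemma~\ref{lem:KL} applies with $s\le2/(C_0t^2)$. Summing its bound over at most $2t$ scales gives, for $C_0$ large enough,
\begin{equation}\label{eq:samp}
\|U_j^T(\bar M-\phi(M))U_j\|\le4C_1\sqrt{2/C_0}\le1/32\qquad(j\in J').
\end{equation}
By a union bound over $j$ and $\sigma$, this fails with probability at most $N\cdot512mN\cdot e^{-t}=128\gamma mN^2$.

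\paragraph{Error of the inner solves.}
Condition on $z$. Then \eqref{eq:F} holds with $Q=I+M/\sigma$, since $\|Q\|\le\tr Q\le\beta$. By \eqref{eq:fd}, $\sigma\ge1/16$ and \eqref{eq:par},
\[
\zeta_k\le16\alpha_0L_2\frac N\mu\sqrt n\,\|y_k\|\le16\gamma^2N\sqrt n\,\|y_k\|\le\frac\gamma{16n}\|y_k\| .
\]
Both $u_k$ and $v_k$ lie within $\sqrt{2\Phi_k}$ of $u^*$, and $\|u^*\|\le\|z\|$. Hence $\|y_k\|\le\|z\|+\sqrt{2\Phi_k}$. Lemma~\ref{lem:acc} now gives $a_0\le\|z\|$ and
\[
a_{k+1}\le\Big(1-\frac\theta2\Big)a_k+\frac{\theta\gamma}{16}\big(\|z\|+\sqrt2a_k\big)
\le\Big(1-\frac\theta4\Big)a_k+\frac{\theta\gamma}{16}\|z\| .
\]
At the last step, $a_k\le(e^{-t}+\gamma/4)\|z\|=\gamma\|z\|/2$. It follows that $\E[\|w-\bar w\|^2\mid z]\le2\sigma a_k^2\le\sigma\gamma^2\|z\|^2$. Since $\|\bar w\|\le\sqrt\sigma\|z\|$,
\[
\E\|ww^T-\bar w\bar w^T\|\le\E\big[2\|\bar w\|\|w-\bar w\|+\|w-\bar w\|^2\big]\le3\gamma\sigma n .
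\]
Thus $\E\|\hat M-\bar M\|\le96\gamma nmN$. By Markov's inequality,
\begin{equation}\label{eq:solve}
\|\hat M-\bar M\|\le1/32
\end{equation}
except with probability at most $3072\gamma nmN$.

\paragraph{Conclusion.}
The two failure probabilities sum to at most $3200\gamma n^2N^2=\delta/(2\ell N)$. Outside these events, \eqref{eq:Mj}, \eqref{eq:bias}, \eqref{eq:samp} and \eqref{eq:solve} give
\[
M_j\preceq U_j^T\hat MU_j+I/8\preceq2M_j+\tfrac3{16}I\preceq4M_j\qquad(j\in J').
\]
Multiplying on both sides by the old $B_j^{1/2}$ proves the lemma. \qed

\section{Proof of Lemma \ref{lem:all}}

Write $A_i=H_0+\lambda_iI$. Since $\lambda_0\ge L_1$, the initial estimates are $2$-accurate for $A_0$. We have $A_i\preceq A_{i-1}\preceq2A_i$ for $1\le i\le\ell$, where the case $i=\ell$ uses $H_0\succeq\mu I$. Estimates that are $4$-accurate for $A_{i-1}$ are therefore $8$-accurate for $A_i$. By induction, the hypothesis of Lemma~\ref{lem:refine} holds at each call as long as no earlier call has failed.

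Each call replaces $|J|$ by $\lfloor|J|/2\rfloor$, so there are $\lfloor\log_2N\rfloor+1\le N$ calls for each $i$. With probability at least $1-\delta/2$ none fails, and then all estimates end up $4$-accurate for $A_\ell=H_0$. For each $i$, the number of calls is $O(t)$ and the values $\sqrt{|J|}$ sum to $O(\sqrt N)$. This gives the query bound. \qed

\section{Proof of Theorem \ref{thm:upper}}

We use the following case of the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}.

\begin{lemma}[\cite{Tropp}]\label{lem:chernoff}
Let $P_1,\dots,P_N$ be independent random symmetric $n\times n$ matrices with $0\preceq P_j\preceq I$ and $\E P_j\succeq\rho I$. Then $N^{-1}\sum_jP_j\succeq(\rho/2)I$ with probability at least $1-ne^{-N\rho/8}$.
\end{lemma}

Apply it to the rank-$m$ projections $P_j=H_0^{1/2}S_j(S_j^TH_0S_j)^{-1}S_j^TH_0^{1/2}$, and let $\bar P$ be their average. Together with Lemma~\ref{lem:all}, it shows that with probability at least $1-\delta$,
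\[
\frac\rho8I\preceq\frac14\bar P\preceq H_0^{1/2}\hat GH_0^{1/2}\preceq\bar P\preceq I .
\]
Fix such an outcome of the first stage. Then $\hat G$ is invertible, so $F^*=f^*$. The matrix $M=\hat G^{1/2}H_0\hat G^{1/2}$ has the same eigenvalues as $H_0^{1/2}\hat GH_0^{1/2}$. Hence $(\rho/8)I\preceq M\preceq I$ and $\tr M\le\tr\bar P=m$.

Proposition~\ref{prop:stable} gives $\hat\kappa^{-1}M\preceq\nabla^2F(u)\preceq\hat\kappa M$ for all $u$. Thus \eqref{eq:F} holds with $Q=\hat\kappa M$ and the parameters of the second stage, for which $\theta=\sqrt{m\rho/n}/(8\hat\kappa)$. Each forward difference has error at most $\frac\alpha2\xi^TQ\xi\le\alpha\hat\kappa n/2$. Iterating Lemma~\ref{lem:acc} gives
\[
\big(\E[f(\hat x)-f^*]\big)^{1/2}\le a_k\le e^{-k\theta/2}\sqrt{2\Gamma}+\alpha\hat\kappa n^2\sqrt{\frac{8\hat\kappa}{m\rho}}
\le\frac{\sqrt\varepsilon}2+\frac{\sqrt\varepsilon}2 .
\]
The second stage makes $(m+1)k$ queries. For the first stage, apply Lemma~\ref{lem:all} with $N=O(t/\rho)$ and $t=O(\log(2n\ell/(\rho\delta)))$. Adding the two counts gives \eqref{eq:new}. \qed

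\section{Proof of Theorem \ref{thm:lower}}

We need a classical property of the matrix beta distribution \cite[Theorem~3.3.3]{Muirhead}.

\begin{lemma}[\cite{Muirhead}]\label{lem:beta}
Let the symmetric $b\times b$ matrix $Y$ have density proportional to $[\det Y\det(I-Y)]^{s-(b+1)/2}$ on $0\prec Y\prec I$, where $s>(b-1)/2$. Write $Y=U^TU$ with $U$ upper triangular. Then $U_{jj}^2\sim\mathrm{Beta}(s-(j-1)/2,\,s)$.
\end{lemma}

Put
\[
r=80,\qquad b=\max\Big\{m,\ \min\big\{n,\lfloor\sqrt{m/(4rn\rho)}\rfloor\big\}\Big\}.
\]
Then $nb=\Omega(\min\{n^2,nm+\sqrt{nm/\rho}\})$, so it suffices to prove $T=\Omega(nb)$.

Translations and rescalings $f\mapsto c_1f(c_2\,\cdot)$ preserve $\rho(x)$. We may therefore take $x_0=0$ and use any family of quadratics with $\rho(x)\ge\rho$ and common bounds $\mu',L_1',\Gamma'$ such that $L_1'/\mu'\le Cn^2$. On such a family, the algorithm has expected error at most $\varepsilon'=\Gamma'/(Cn^2)$. Note also that $\E[SS^T]\succeq I/\lceil n/m\rceil$ under $\mathcal D_{n,m}$.

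\paragraph{The case $b<16r$.}
It is enough to show $T\ge n$. The functions $\frac12\|x\|^2-z^Tx$ with $\|z\|^2\le2n$ form an admissible family with $\Gamma'=n$. Suppose $T<n$, and draw $z\sim\mathcal N(0,I_n)$. Given the algorithm's random seed and the answers, the component of $z$ along a unit vector orthogonal to all queries is standard normal. Hence $\Pr(\|\hat x-z\|\le1/4)\le1/4$. Since $\Pr(\|z\|^2\le2n)\ge1/2$, with probability at least $1/4$ the instance is admissible and the error is at least $1/32$. Some admissible instance then has expected error at least $1/128$, which exceeds $\varepsilon'$ for $C>128$.

\paragraph{The hard family for $b\ge16r$.}
Let $q=\lfloor n/b\rfloor$ and $\tau=1/(rb^2)$. Let $\mathcal L$ be the space of symmetric block-diagonal matrices with $q$ blocks of order $b$. Its dimension is $D=qb(b+1)/2$. For $1\le i\le r$, let $z_i\in\R^{qb}$ consist of $q$ copies of the coordinate vector $e_i\in\R^b$. For $X\in\mathcal L$ with $0\prec X\prec I$, define
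\[
f_{X,i}(x,x')=\tfrac12x^T(X+\tau I)x-z_i^Tx+\tfrac12\|x'\|^2,\qquad x\in\R^{qb},\ x'\in\R^{n-qb}.
\]
We can take $\mu'=\tau$, $L_1'=2$ and $\Gamma'=q/(2\tau)$. For $C\ge2r^4$, this gives $L_1'/\mu'\le Cn^2$ and $\varepsilon'\le q/(4r^3)$.

We check that $\rho(x)\ge\rho$. If $b=m$, each block, and the space of the remaining coordinates, is invariant under the Hessian and is contained in the range of its own sketch. The corresponding projections sum to at least $I$, so $\rho(x)\ge1/\lceil n/m\rceil$. If $b>m$, then $G(x)\succeq\E[SS^T]/L_1'$ gives
\[
\rho(x)\ge\frac{\tau}{2\lceil n/m\rceil}\ge\frac m{4rnb^2}\ge\rho .
\]

Draw $X$ from the density
\[
\pi(X)\propto\det(X)^2\det(I-X)^2\,\mathbf 1\{0\prec X\prec I\}
\]
on $\mathcal L$. This density is continuously differentiable, compactly supported and invariant under $X\mapsto I-X$. For each $i\le r$, run the algorithm on $f_{X,i}$ and on $f_{I-X,i}$. Let $\hat u_i$ and $\hat u_i'$ be the first $qb$ coordinates of the outputs. Then reveal all the vectors $X\hat u_i$ and $X\hat u_i'$. This experiment makes at most
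\[
h=2r(T+qb)
\]
adaptive scalar linear measurements of $X$. We claim that $h\ge qb^2/4$. Since $b\ge16r$, the claim gives $T\ge qb^2/(16r)\ge nb/(32r)$, as required. Suppose instead that $h<qb^2/4$.

\paragraph{An identity for the conditional law.}
Fix the random seeds. By orthogonalizing, and adding new measurements in place of redundant or missing ones, we may assume that there are exactly $h$ measurements $y_i=\langle E_i,X\rangle$ with orthonormal $E_i\in\mathcal L$. Complete them to an orthonormal basis $E_1,\dots,E_D$, in which $E_i$ is a Borel function of $y_1,\dots,y_{\min\{i-1,h\}}$.

The map $X\mapsto(\langle E_i,X\rangle)_{i\le D}$ is a norm-preserving bijection. By successive conditioning, it sends the standard Gaussian measure on $\mathcal L$ to that on $\R^D$. It therefore preserves Lebesgue measure. Consequently, given $y_1,\dots,y_h$, the matrix $X$ has density proportional to $\pi$ on an affine subspace $\mathcal A$ of dimension $D-h$.

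Let $\bar X\in\mathcal A$ be the conditional mean, and put $W=\bar X-X$. The divergence on $\mathcal A$ of the vector field $(X-\bar X)\pi(X)$ integrates to zero. Since $\nabla\log\pi=2X^{-1}-2(I-X)^{-1}$, averaging over the measurements and seeds gives
\begin{equation}\label{eq:div}
D-h=2\,\E\big\langle X^{-1}-(I-X)^{-1},\,W\big\rangle .
\end{equation}
Integrability follows from $\|W\|\le1$ and \eqref{eq:mom} below.

Let $\Pi$ be the block-diagonal orthogonal projection that, in each block, projects onto the orthogonal complement of the corresponding blocks of $\hat u_1,\dots,\hat u_r$. Define $\Pi'$ in the same way from the $\hat u_i'$. The revealed vectors give $W\hat u_i=W\hat u_i'=0$. As $W$ is symmetric and block-diagonal, $W=\Pi W\Pi=\Pi'W\Pi'$. With $\|W\|\le1$, \eqref{eq:div} yields
\begin{equation}\label{eq:key}
D-h\le2\,\E\tr(\Pi X^{-1})+2\,\E\tr\big(\Pi'(I-X)^{-1}\big).
\end{equation}

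\paragraph{Bounding the traces.}
Let $Y$ be one block of $X$, and let $Y_2$ be its trailing principal submatrix of order $b-r$. Lemma~\ref{lem:beta} applies with $s=(b+5)/2$. There, $U_{jj}^{-2}$ is the last diagonal entry of the inverse of the leading submatrix of order $j$. The law of $Y$ is invariant under permutations of the coordinates. So every diagonal entry of $Y^{-1}$ is the reciprocal of a $\mathrm{Beta}(3,s)$ variable, and every diagonal entry of $Y_2^{-1}$ is the reciprocal of a $\mathrm{Beta}(3+r/2,s)$ variable. Thus
\[
\E\big[(Y^{-1})_{jj}^2\big]=\frac{(s+2)(s+1)}2\le b^2,\qquad
\E\big[(Y_2^{-1})_{jj}\big]=1+\frac{b+5}{r+4}\le\frac{3b}r ,
\]
and therefore
\begin{equation}\label{eq:mom}
\E(\tr Y^{-1})^2\le b^4,\qquad\E\tr Y_2^{-1}\le3b^2/r .
\end{equation}

Let $P$ be the block of $\Pi$ corresponding to $Y$. Put $V=(Y+\tau I)^{-1}$ and $Z=[e_1,\dots,e_r]$. Block inversion gives
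\[
V=VZ(Z^TVZ)^{-1}Z^TV+\operatorname{diag}\big(0,(Y_2+\tau I)^{-1}\big).
\]
Since $V\succeq I/2$ and $0\preceq Y^{-1}-V\preceq\tau Y^{-2}$,
\begin{equation}\label{eq:block}
\tr(PY^{-1})\le\tau(\tr Y^{-1})^2+\tr Y_2^{-1}+2\|PVZ\|_F^2 .
\end{equation}
Let $u_i^*=(X+\tau I)^{-1}z_i$, so that $(u_i^*,0)$ minimizes $f_{X,i}$. Because $\Pi\hat u_i=0$, the sum of $\|PVZ\|_F^2$ over all blocks is
\[
\sum_{i=1}^r\|\Pi u_i^*\|^2\le\sum_{i=1}^r\|u_i^*-\hat u_i\|^2 .
\]
By strong convexity, its expectation is at most $2r\varepsilon'/\tau\le qb^2/(2r)$. Summing \eqref{eq:block} over the blocks and using \eqref{eq:mom}, we obtain
\[
\E\tr(\Pi X^{-1})\le\frac{qb^2}r+\frac{3qb^2}r+\frac{qb^2}r=\frac{5qb^2}r .
\]
The same argument bounds the second term of \eqref{eq:key}. Hence $D-h\le20qb^2/r=qb^2/4$. Since $D>qb^2/2$, this contradicts $h<qb^2/4$. \qed

\section{Proof of Corollary \ref{cor}}

Quadratics have $\hat\kappa=1$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:upper} with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2\Gamma)$, and return the better of $x_0$ and $\hat x$. The expected error is at most $\varepsilon/2+\delta\Gamma=\varepsilon$.

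If $\rho\ge m/n^3$, all logarithms in \eqref{eq:new} are $O(\log n)$, and $nm+\sqrt{nm/\rho}\le2n^2$. If $\rho<m/n^3$, the minimum in the statement equals $n^2$. In that case we replace $\mathcal D$ by the single sketch $S=I$, for which $m=n$ and $\rho=1$, and \eqref{eq:new} is $\widetilde O(n^2)$. \qed

\end{document}
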